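# A Rigidity Theorem for On-Line Learning of Geometrical Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspaces, balls, and polynomial inequalities over a grid of side $n$ can be learned from $O(\log n)$ counterexamples because they are perceptrons in suitable features. A converse is proved for tame (e.g., semi-algebraic) families of objects with piecewise analytic boundaries. Either learning with hypotheses from the family requires $\Omega(\sqrt n)$ counterexamples, or each face of a generic object is locally a perceptron with free weights or depends on only two features of the input. For smooth families this leads to a dichotomy between $O(\log n)$ and $\Omega(\sqrt n)$. In dimension $d\ge3$, the ball is the only analytic solid whose similar copies can be learned fast, and no fully connected sigmoidal network with two or more units in its first layer can learn its own concepts fast.

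**Keywords.** on-line learning, equivalence queries, geometrical objects, perceptrons, neural networks

## 1. Introduction

This article addresses the question of which classes of geometrical objects can be learned from few counterexamples. We use the model of Angluin (1988), as applied to digitized objects by Maass and Turán (1994).

An unknown target is chosen from a concept class $\mathcal C$. In each round the learner names a hypothesis from $\mathcal C$. If the hypothesis is wrong, the learner is shown a point that it misclassifies. We write $\mathrm{LC}(\mathcal C)$ for the worst-case number of these counterexamples for the best learner. An *example* is a point of the domain with a positive or negative label. Our domain is the grid
$$X_n:=\{(i+\tfrac12)/n \mid 0\le i<n\}^d\subseteq Q:=(0,1)^d,$$
where $d\ge2$ is fixed.

Maass and Turán proved that $\mathrm{LC}=\Theta(\log n)$ for axis-parallel boxes, halfspaces, balls, and polynomial inequalities of fixed degree. They also proved that $\mathrm{LC}=\Omega(n)$ for rectangles in general position and for intersections of two halfplanes. Their positive results for curved objects all come from one device: the introduction of new variables in which the objects become halfspaces. We will show that this device is essentially the only one.

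We call a set *tame* if it is definable in a fixed o-minimal expansion of the real field. This includes all semi-algebraic sets, and one may also allow the exponential function and analytic functions restricted to compact boxes (van den Dries & Miller, 1994). The facts about tame sets that we use can be found in van den Dries (1998).

Let $\Theta$ be a tame analytic manifold of dimension $q$, and let $C\subseteq\Theta\times\mathbf R^d$ be tame. The object with parameter $\theta$ is $C_\theta:=\{x\mid(\theta,x)\in C\}$. A pair $(\theta,x)$ is a *face point* if near this pair $C=\{f\ge0\}$ for an analytic function $f$ with $f(\theta,x)=0$ and $\nabla_xf\ne0$. A parameter $\theta$ is *regular* if the face points are dense in $\partial C_\theta$. We call $C$ a *family* if the regular parameters are dense in $\Theta$, and we set
$$\mathcal C_n:=\{C_\theta\cap X_n\mid\theta\text{ is regular}\}.$$
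All the classes mentioned above arise in this way. The parameters may be unbounded and redundant. For $K\subseteq\Theta$, we write $\mathrm{LC}_n(K)$ for the learning complexity when targets have regular parameters in $K$ and hypotheses range over all of $\mathcal C_n$. Implied constants may depend on everything except $n$.

The *conormal* at a face point is the linear form $d_\theta f$, which is determined up to a positive factor. Let $r(\theta)$ be the dimension of the span of the conormals at the face points $(\theta,x)$ with $x\in Q$. This is the number of degrees of freedom of $C_\theta$ that are visible in $Q$. Let $p:=\max_\theta r(\theta)$, and let $Z^*$ be the relatively open set of face points with $x\in Q$ and $r(\theta)=p$. We distinguish three kinds of face points $(\theta_0,x_0)$.

- The point is *linear* if one can choose
$$f(\theta,x)=\varphi_0(x)+\sum_{i=1}^s w_i(\theta)\varphi_i(x)\tag{1}$$
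with analytic *features* $\varphi_i$ and an analytic submersion $w$. Thus the weights vary freely. We also require that no weight is superfluous: the vectors $(\varphi_1(x),\dots,\varphi_s(x))$ for $x\in\partial C_{\theta_0}$ near $x_0$ span $\mathbf R^s$.
- The point is *planar* if one can choose $f(\theta,x)=\tilde f(\theta,\varphi(x))$ with $\tilde f$ analytic and $\varphi$ an analytic submersion into $\mathbf R^2$.
- The point is *rich* if its conormal is nonzero and the map from $\partial C_{\theta_0}$ to projective space given by the conormal has rank at least 2 at $x_0$. A rich point is never planar.

We show that $\mathrm{LC}(\mathcal C_n)=\Omega(\sqrt n)$ unless the points that are linear or planar are dense in $Z^*$ (sections 2 and 3). This bound is exponential in the length of an example. Neither exception can be omitted, and for smooth families with a rich point one gets a full dichotomy (section 4). If a fast learnable family is closed under translation and scaling, then its features at generic rich points can be taken to be polynomials. This characterizes balls and ellipsoids (section 5). The lower bound also applies to sigmoidal networks of arbitrary depth (section 6). Section 7 contains open problems.

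Later work has improved the bounds for particular classes, such as boxes (Chen & Maass, 1994). For abstract classes, Angluin (1990) introduced a general lower bound method. Balcázar, Castro, Guijarro, and Simon (2002) showed that $\mathrm{LC}(\mathcal C)$ agrees, up to a factor $O(\log|\mathcal C|)$, with a parameter now called the dual Helly number. Hanneke, Livni, and Moran (2021) sharpened this, and showed that the obstacle disappears if majority votes of concepts are allowed as hypotheses. These results do not tell us which geometrical families have a small dual Helly number. The closest geometrical work appears to be that of Lángi and Naszódi (2008). They bound the corresponding separation number for homothets of planar convex sets and of certain polyhedra, and give particular convex sets whose homothets or similar copies have a large or infinite separation number.

## 2. The difficulty of learning nonlinear families

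**Theorem 1.** Let $O$ be a nonempty open subset of $Z^*$ that contains no linear and no planar point, and let $K$ be its projection to $\Theta$. Then $\mathrm{LC}_n(K)=\Omega(\sqrt n)$. Hence either $\mathrm{LC}(\mathcal C_n)=\Omega(\sqrt n)$, or the points that are linear or planar are dense in $Z^*$.

**Proof.** The adversary fixes boundary points of the target until one degree of freedom remains. If the boundary then sweeps out an envelope, each remaining object protrudes somewhere beyond the others, and the objects can be eliminated one at a time. This last step is the adversary argument for singletons, which Maass and Turán (1994) applied to rotating squares. Section 3 will show that only linear and planar families can avoid envelopes.

After permuting and reflecting coordinates, write $x=(u,y)$ with $u\in\mathbf R^{d-1}$. By shrinking $O$, we may assume that it is the graph of an analytic function $g$ on $N_0\times U_0$, where $N_0$ is connected and $U_0$ is an open box, and that $C=\{y\le g(\theta,u)\}$ near this graph. If $d_\theta g$ vanished identically, the points of $O$ would be linear with $s=0$. By shrinking further, we may therefore assume that $d_\theta g\ne0$ and that the following two numbers are constant:

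- the rank $\rho$ of the map $u\mapsto[d_\theta g(\theta,u)]$ into projective space;
- the dimension $s$ of the span of $\{d_\theta g(\theta,u)\mid u\in U_0\}$.

By analyticity, this span does not change if $U_0$ is replaced by a smaller open box.

The first claim prevents the learner from gaining anything by using distant parameters.

**Claim 1.** There are an open box $B=U\times I\subseteq Q$ with $U\subseteq U_0$, open boxes $T'\subseteq T\subseteq\mathbf R^s$, an analytic submersion $t$ of an open set $N\subseteq N_0$ onto $T$, and an analytic Lipschitz function $G$ from $T\times U$ to the middle third of $I$, such that for $\theta\in N$
$$g(\theta,u)=G(t(\theta),u),\qquad C_\theta\cap B=\{(u,y)\in B\mid y\le G(t(\theta),u)\},$$
and $G(t,b_j)=t_j$ for suitable $b_1,\dots,b_s\in U$. Furthermore, for all large $n$ there is a set $S_0$ of examples with the following properties.

a) If $\eta\in\Theta$ is regular and $C_\eta$ is consistent with $S_0$, then there is a $t\in T$ such that, within $B$,
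$$\{y<G(t,u)\}\subseteq C_\eta\subseteq\{y\le G(t,u)\}.$$

b) The values $t(\theta)$ of the regular $\theta\in N$ that are consistent with $S_0$ are dense in $T'$.

**Proof of claim 1.** Set $m:=(p+1)d$. Let $M$ be the manifold of tuples $(\theta,x_0,\dots,x_p)$ such that each $(\theta,x_i)$ is a face point with $x_i\in Q$. Let $\pi:M\to\mathbf R^m$ forget $\theta$. We have $\dim M=q+(p+1)(d-1)$, and the kernel of $d\pi$ is the common kernel of the $p+1$ conormals. These span at most $p$ dimensions. Hence $d\pi$ has rank at most $m-1$, with equality when $p$ of them are independent.

Define $M^1\supseteq M$ in the same way, but with $C^1$ functions in place of analytic ones. This set is tame. The set $M$ is dense in it, since one can first move $\theta$ to a regular parameter and then move the $x_i$ to face points. Thus the rank bound also holds on $M^1$, and the closure $V$ of $\pi(M^1)$ is a tame set of dimension at most $m-1$. For every regular $\eta$, all $(p+1)$-tuples from $\partial C_\eta\cap Q$ belong to $V$.

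Decompose $V$ into $C^1$ cells. Let $\Sigma$ be the closure of the union of the cells of dimension less than $m-1$ and the frontiers of the other cells. Then $\dim\Sigma\le m-2$, and $V-\Sigma$ is a $C^1$ hypersurface.

Consider the nonempty open part of $M$ where $(\theta,x_0)\in O$ and the conormals at $x_1,\dots,x_p$ are independent. There $\pi$ has rank $m-1$, so we can fix a point $(\theta_0,x_0,\dots,x_p)$ in this part whose image is outside $\Sigma$.

Let $\Theta_0$ be a $p$-dimensional analytic submanifold through $\theta_0$ on which these $p$ conormals remain independent. By the implicit function theorem, for $x'_1,\dots,x'_p$ near $x_1,\dots,x_p$ there is a unique parameter $\tau(x'_1,\dots,x'_p)\in\Theta_0$ near $\theta_0$ whose boundary passes through these points. The part of $M$ over $\Theta_0$ has dimension $m-1$, and $\pi$ is an immersion on it at the fixed point. It is therefore a local diffeomorphism onto $V$. Consequently there are open balls $B_i$ about the $x_i$ such that
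$$(x'_0,\dots,x'_p)\in V\cap(B_0\times\dots\times B_p)\ \Longrightarrow\ x'_0\in\partial C_{\tau(x'_1,\dots,x'_p)}.\tag{2}$$

Choose $B=U\times I\subseteq B_0$ about $x_0$ and a neighborhood $N$ of $\theta_0$ so that $C$ is given in $N\times B$ by $y\le g$, with $g$ taking values in the middle third of $I$. Choose $b_1,\dots,b_s\in U$ for which the forms $d_\theta g(\theta_0,b_j)$ are independent, and set $t(\theta):=(g(\theta,b_j))_{j\le s}$. By the definition of $s$, each $g(\cdot,u)$ is locally constant on the fibers of this submersion. After shrinking $N$, we obtain $T$ and $G$. Shrink $B_1,\dots,B_p$ so that $\tau$ takes values in $N$.

In each of $B,B_1,\dots,B_p$, choose one small ball that is contained in $C_\theta$ and one that is disjoint from $C_\theta$, for all $\theta$ in some neighborhood $N'\subseteq N$ of $\theta_0$. In $B$, choose them in the bottom and the top third. Let $S_0$ consist of one labeled grid point from each of these balls. Then b) holds for any open box $T'\subseteq t(N')$.

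If $\eta$ is as in a), then $C_\eta$ has a boundary point $x'_i$ in each $B_i$, $i\ge1$. By (2), $\partial C_\eta\cap B$ is contained in the graph of $G(t,\cdot)$ for $t=t(\tau(x'_1,\dots,x'_p))$. Hence each of the two components of the complement of this graph in $B$ lies entirely inside or entirely outside $C_\eta$. The two examples in $B$ now yield a). □

We write $\ell(t,u)$ and $H(t,u)$ for the first and second derivatives of $G$ with respect to $t$. For $v\in\mathbf R^s$, we call $u$ a *simple zero* of $v$ at $t$ if the function $\ell(t,\cdot)v$ vanishes at $u$ and has a nonzero gradient there. The following condition expresses that there are no envelopes.

**(NE)** Let $t\in T'$ and $v,a\in\mathbf R^s$, $v\ne0$. If the equations
$$\ell(t,u)v=0,\qquad H(t,u)(v,v)+\ell(t,u)a=0\tag{3}$$
hold at points $u_1,\dots,u_{s-1}\in U$ for which the $\ell(t,u_i)$ are independent, then they hold at every simple zero of $v$ at $t$.

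**Claim 2.** If (NE) fails, then $\mathrm{LC}_n(K)=\Omega(\sqrt n)$.

**Proof of claim 2.** Suppose that it fails for $t^*,v,a,u_1,\dots,u_{s-1}$ and the simple zero $u_0$. Let $\sigma$ be an affine function with $\sigma(t^*)=0$ and $d\sigma(v)=1$. Then $\sigma$ and the $s-1$ functions $G(\cdot,u_i)-G(t^*,u_i)$ are coordinates near $t^*$. Let $\gamma(\sigma)$ be the curve on which the latter vanish. Differentiation shows that $\gamma'(0)=v$ and that $\gamma''(0)-a$ is a multiple of $v$. Thus $\psi(\sigma,u):=G(\gamma(\sigma),u)$ satisfies
$$\psi_\sigma=0,\qquad\nabla_u\psi_\sigma\ne0,\qquad\psi_{\sigma\sigma}\ne0\qquad\text{at }(0,u_0).$$
Assume that $\psi_{\sigma\sigma}<0$. The other case is symmetric, with positive counterexamples in place of negative ones. The implicit function theorem gives a curve $u(\sigma)$ through $u_0$ with $\psi_\sigma(\sigma,u(\sigma))=0$. Hence there are $c,\delta>0$ with
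$$\psi(\sigma',u(\sigma))\le\psi(\sigma,u(\sigma))-c(\sigma-\sigma')^2\qquad\text{for }|\sigma|,|\sigma'|\le\delta.\tag{4}$$

Fix a small $\varepsilon>0$ such that on the cube $\|t-t^*\|_\infty\le3\varepsilon$ the coordinates above are valid and $|\sigma|\le\delta$. Fix $\delta'\in(0,\delta]$ such that the arc $\gamma([-\delta',\delta'])$ lies in $T'$ and within distance $\varepsilon$ of $t^*$. A *candidate* is a parameter $\theta$ as in claim 1b) for which $t(\theta)$ is within $1/n$ of this arc.

We enlarge $S_0$ to a set $S$ by adding

- for each $j\le s$, a positive example next to $(b_j,t_j^*-2\varepsilon)$ and a negative example next to $(b_j,t_j^*+2\varepsilon)$;
- for each $i\le s-1$, a positive and a negative example within distance $O(1/n)$ of $(u_i,G(t^*,u_i))$.

Since $G$ is Lipschitz and $G(\cdot,u_i)$ is constant on $\gamma$, we can choose these examples to be consistent with all candidates.

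If a hypothesis is inconsistent with $S$, the adversary returns an example from $S$. This eliminates no candidate. Otherwise, let $t$ be given by claim 1a). The first group of new examples forces $\|t-t^*\|_\infty\le3\varepsilon$. The second then forces $\|t-\gamma(\sigma)\|=O(1/n)$ for some $|\sigma|\le\delta$. Hence the hypothesis contains a grid point within $O(1/n)$ of $(u(\sigma),\psi(\sigma,u(\sigma)))$. The adversary returns this point as a negative counterexample.

By (4), a candidate with $t(\theta)$ within $1/n$ of $\gamma(\sigma')$ can contain this point only if $|\sigma-\sigma'|\le c'/\sqrt n$, for a constant $c'$. Select $\Omega(\sqrt n)$ values $\sigma'\in[-\delta',\delta']$ at spacing $3c'/\sqrt n$, and one candidate for each. Every round eliminates at most one of these candidates. □

Theorem 2 below shows that (NE) yields a linear or planar point of $\{y\le G(t,u)\}$. Composition with the submersion $t(\theta)$ would give such a point in $O$. Hence (NE) fails, and claim 2 completes the proof. □

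**Remarks.** 1. The theorem examines one face at a time. It does not detect obstacles that arise from several faces together, as for rectangles in general position.

2. The restriction to $Z^*$ is needed. A difficult family can become easy when one adds to it a family with more degrees of freedom.

## 3. Families without envelopes

In this section we show that (NE) forces the parameter space to carry the geometry of projective space, unless the family is planar. The argument is in the spirit of Cartan's "axiom of planes" and of the geometry of paths (Douglas, 1928). We use the following classical result (Weyl, 1921; see Eisenhart, 1927).

**Weyl's theorem.** A torsion-free connection in dimension at least 3 has, near every point, coordinates in which its geodesics are straight lines if and only if its projective curvature tensor vanishes. This means that its curvature has the form
$$R(a,b)c=P(b,c)a-P(a,c)b-\bigl(P(a,b)-P(b,a)\bigr)c\tag{5}$$
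for a field $P$ of bilinear forms. The coordinates solve a completely integrable system, and they are analytic if the connection is.

We will repeatedly use a simple observation. If a polynomial map $F:\mathbf R^m\to\mathbf R^m$, $m\ge2$, has $F(e)$ parallel to $e$ for all $e$ in a nonempty open set, then $F(e)=\kappa(e)e$ for a polynomial $\kappa$. This follows from the identities $e_iF_j=e_jF_i$.

**Lemma 1.** Let $A$ be an analytic map from a ball in $\mathbf R^m$ to $\mathbf R^m$, where $m\ge2$, and let $k\ge2$. Assume that $D^kA(z)(e,\dots,e)$ is parallel to $e$ for all $z$ and $e$. Then $A(z)=A_0(z)+c(z)z$, where $A_0$ is a polynomial map of degree less than $k$ and $c$ is a form of degree $k-1$.

**Proof.** Differentiation in $z$ shows that $D^{k+1}A(z)(e,\dots,e,b)$ is parallel to $e$ for every $b$. In particular, for fixed $z$ we have $D^{k+1}A(z)(e,\dots,e)=\kappa(e)e$. Differentiation of this equation in $e$ gives
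$$(k+1)D^{k+1}A(z)(e,\dots,e,b)=(\partial_b\kappa)(e)\,e+\kappa(e)\,b.$$
Taking $b$ independent of $e$, we get $\kappa=0$. Thus $A$ is a polynomial map of degree at most $k$, and its part of degree $k$ is parallel to $z$. □

**Theorem 2.** Let $G$ be analytic on a product $T'\times U$ of open boxes. Assume that $\ell\ne0$, that for each $t$ the forms $\ell(t,u)$ span $(\mathbf R^s)^*$, and that $u\mapsto[\ell(t,u)]$ has constant rank $\rho$. If (NE) holds, then $\{y\le G(t,u)\}$ has a planar point if $\rho=1$, and a linear point otherwise.

**Proof.** If $\rho=0$, then $s=1$. The equation $G(t,u)=y$ can be solved as $t=h(x)$, and $f=\pm(t-h(x))$ has the form (1). Assume from now on that $\rho\ge1$. Note that $s\ge\rho+1$.

Fix $t_0\in T'$. Let $\Lambda(u)$ be the $(\rho+1)$-dimensional space spanned by $\ell(t_0,u)$ and its first derivatives in $u$. We choose $u_1,\dots,u_{s-1}$ so that the forms $\ell_i:=\ell(t_0,u_i)$ are independent and

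(i) for each $i\le s-1$, the space $\Lambda(u_i)$ together with $\ell_1,\dots,\ell_{s-1}$ spans $(\mathbf R^s)^*$;

(ii) if $\rho\ge2$, then for each $i\le s-2$, the space $\Lambda(u_i)$ together with $\ell_1,\dots,\ell_{s-2}$ spans $(\mathbf R^s)^*$.

Each single requirement can be met by choosing $u_i$ first and then using the other points to enlarge the span. Hence each fails only on a proper analytic subset of the connected set $U^{s-1}$, and all can be met at once.

Let $v_0$ span the common kernel of the $\ell_i$. By (i), each $u_i$ is a simple zero of $v_0$. After a linear change of coordinates, $v_0=(1,0,\dots,0)$.

For $t$ near $t_0$ and $v=(1,z)$ with $z$ small, the implicit function theorem gives zeros of $v$ near $u_1,\dots,u_{s-1}$ that depend analytically on $(t,z)$. At these zeros, the equations (3) have a unique solution of the form
$$a(t,v)=(0,A(t,z)),$$
and $A$ is analytic. By (NE), *the equations (3) hold with $a=a(t,v)$ at every simple zero of $v$*. This includes all zeros of $v$ that are close to one of the $u_i$.

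**Claim 1.** If $\rho=1$, then there is a planar point.

**Proof of claim 1.** We may assume that the last component of $\ell(t_0,u_1)$ is nonzero. Write $t=(\xi,t_s)$, and solve $G(t,u)=y$ near $(t_0,u_1)$ as $t_s=h(\xi,x)$. Then $\ell$ is a multiple of $(-\nabla_\xi h,1)$.

Let $v'\in\mathbf R^{s-1}$ be close to $(1,0,\dots,0)$, with first coordinate 1, and set $v:=(v',\nabla_\xi h\cdot v')$. Implicit differentiation and (3) give
$$D^2_\xi h(v',v')=(-\nabla_\xi h,1)\cdot a\bigl((\xi,h),v\bigr).$$
Finitely many such $v'$ determine a quadratic form. Hence $D^2_\xi h=\Psi(\xi,h,\nabla_\xi h)$ for an analytic function $\Psi$ that does not involve $x$.

Along rays from the base point $\xi_0$, this is an ordinary differential equation for $(h,\nabla_\xi h)$. Thus $h(\xi,x)$ is an analytic function of $\xi$ and the initial values $J(x):=(h,\nabla_\xi h)(\xi_0,x)$. The function $h(\xi_0,\cdot)$ has a nonzero gradient, and on its level sets the map $\nabla_\xi h$ has rank $\rho=1$. So $J$ has constant rank 2, and it factors through a submersion into $\mathbf R^2$. We can take $f=\pm(t_s-h)$. □

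Now let $\rho\ge2$. Choose $e_0=(0,\bar e_0)$ so that $v_0,e_0$ span the common kernel of $\ell_1,\dots,\ell_{s-2}$. By (ii), the map $u\mapsto(\ell(t_0,u)v_0,\ \ell(t_0,u)e_0)$ is a submersion at $u_1,\dots,u_{s-2}$. This has the following consequence.

(∗) For all $(t,v,e)$ near $(t_0,v_0,e_0)$, there are $u'_1,\dots,u'_{s-2}$ near $u_1,\dots,u_{s-2}$ such that the common kernel of the $\ell(t,u'_i)$ is $\mathrm{span}(v,e)$.

**Claim 2.** There are symmetric bilinear maps $\Gamma_t:\mathbf R^s\times\mathbf R^s\to\mathbf R^s$, analytic in $t$, such that for $(t,u)$ near any $(t_0,u_i)$,
$$H(t,u)(v,v)=\ell(t,u)\,\Gamma_t(v,v)\qquad\text{for all }v\in\ker\ell(t,u).\tag{6}$$

**Proof of claim 2.** Apply (∗) to $v=(1,z)$ and $e=(0,\bar e)$. Each $u'_i$ is a simple zero of $v+\lambda e$ for all small $\lambda$. By (3), the function
$$\lambda\mapsto\ell(t,u'_i)\,\bigl(0,A(t,z+\lambda\bar e)\bigr)$$
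is a polynomial of degree at most 2. Hence $(0,D_z^3A(\bar e,\bar e,\bar e))$ lies in $\mathrm{span}(v,e)$. This means that $D_z^3A(\bar e,\bar e,\bar e)$ is parallel to $\bar e$, for an open set of $\bar e$ and therefore for all $\bar e$.

Lemma 1 gives $A(t,z)=A_0(t,z)+c(t,z)z$, where $A_0$ and $c$ have degree at most 2 in $z$. Their coefficients are Taylor coefficients of $A$, so they are analytic in $t$. Let $\Gamma_t$ be the symmetric bilinear map determined by
$$\Gamma_t(v,v)=(c,-A_0)=c\,v-a(t,v)\qquad\text{for }v=(1,z).$$
Then (3) gives (6) for those $v=(1,z)\in\ker\ell(t,u)$ that are near $v_0$. Their multiples contain a nonempty open subset of this kernel, so (6) holds on all of it. □

Let $\nabla$ be the torsion-free connection with Christoffel symbols $\Gamma_t$. Equation (6) says that the covariant Hessian of $G(\cdot,u)$ vanishes on the tangent spaces of its level sets. Hence, if two vector fields are tangent to such a level set, so is the covariant derivative of one along the other. In other words, these level sets are totally geodesic, and so are their transversal intersections.

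**Claim 3.** The curvature of $\nabla$ has the form (5) near $t_0$.

**Proof of claim 3.** Fix $t$ near $t_0$. By (∗), for an open set of pairs $(v,e)$ the plane $\mathrm{span}(v,e)$ is tangent to a totally geodesic surface. For these pairs $R(e,v)v\wedge v\wedge e=0$. This is a polynomial identity, so it holds for all $v$ and $e$.

For $v\ne0$, the map $e\mapsto R(e,v)v$ therefore induces on $\mathbf R^s/\mathbf Rv$ a map for which every nonzero vector is an eigenvector. This map is a scalar $\beta(v)$, and taking the trace shows that $\beta$ is a quadratic form. It follows that
$$R(e,v)v=\beta(v)e+\alpha(e,v)v$$
with $\alpha$ bilinear. Setting $e=v$ gives $\alpha(v,v)=-\beta(v)$.

Define $P(e,v):=-\frac13\bigl(2\alpha(e,v)+\alpha(v,e)\bigr)$, and let $W(a,b)c$ be the difference of the two sides of (5). Substitution shows that $W(e,v)v=0$. Since $W$ is also skew in its first two arguments, it is alternating in all three. Both sides of (5) have cyclic sum zero, the left side by the first Bianchi identity. Hence $3W=0$. □

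By Weyl's theorem, there are analytic coordinates $w$ near $t_0$ in which the geodesics are straight lines. For $x=(u,y)$ near $(u_1,G(t_0,u_1))$, the totally geodesic hypersurface $\{t\mid G(t,u)=y\}$ is then a piece of a hyperplane. After renumbering, it is a graph $w_s=h(w_1,\dots,w_{s-1},x)$, where $h$ is analytic and is affine in $w_1,\dots,w_{s-1}$. Thus $f=\pm(w_s-h)$ has the form (1). No weight is superfluous, because the forms $\ell(t_0,u)$ with $u$ near $u_1$ span $(\mathbf R^s)^*$. □

## 4. Learning of linear and planar families

The upper bounds of this section concern only the number of counterexamples. They use the following result of Balcázar et al. (2002).

**Lemma 2.** Assume that a set of examples is consistent with some hypothesis whenever any $k$ of them are consistent with some target. If there are $m$ targets, then $k\ln m$ counterexamples suffice.

**Proof.** Consider the examples that are consistent with more than a fraction $1-1/k$ of the remaining targets. Any $k$ of them are consistent with a common target, so the learner can name a hypothesis that is consistent with all of them. Each counterexample then eliminates at least a fraction $1/k$ of the remaining targets. □

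A tame family has finite VC-dimension, and hence $n^{O(1)}$ digitized members. Thus any constant $k$ gives the bound $O(\log n)$. We first show that linear and planar points present no local obstacle to learning.

**Theorem 3.** Arbitrarily close to any linear or planar point there is a face point $(\theta_0,x_0)$, with neighborhoods $N'\subseteq N$ of $\theta_0$ and $B$ of $x_0$, such that the sets $C_\theta\cap B\cap X_n$ with $\theta\in N'$ can be learned from $O(\log n)$ counterexamples, using as hypotheses the corresponding sets with $\theta\in N$.

**Proof.** At a linear point, choose $N=N'$ so that $w(N)$ is convex. Each example restricts $w$ to a halfspace. By Helly's theorem, lemma 2 applies with $k=s+1$.

For planar points we adapt the alternation argument for unisolvent families (Motzkin, 1949; Tornheim, 1950). Write $(u,y)$ for the two features. After moving the point slightly, the objects have the form $y\le G(t,u)$ as in section 2, where $u$ is now a scalar and the $s$ components of $\ell(t,\cdot)$ are linearly independent. The case $s=0$ is trivial. Otherwise we may assume that the Wronskian of these components is nonzero at the base point.

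Shrink $T$ and $U$ so that a matrix is invertible whenever, for $k=0,\dots,s-1$, its $k$th row is an average of values of $\partial_u^k\ell$ on $T\times U$. By Rolle's theorem, the functions $\ell(t,\cdot)v$ for $v\ne0$ and $G(t,\cdot)-G(t',\cdot)$ for $t\ne t'$ then have at most $s-1$ zeros. Fix distinct $b_1,\dots,b_s\in U$, and use the values $G(t,b_j)$ as coordinates near the base point $t_0$. As targets we allow all $t$ with $\|t-t_0\|_\infty\le\varepsilon$.

Consider a set of examples of which any $s+1$ are consistent with a target. Write them as inequalities $\epsilon_i(G(t,u_i)-y_i)\le0$ with $\epsilon_i=\pm1$. Here we lower $y_i$ for the negative examples by an amount so small that the assumption is preserved. Add the $2s$ inequalities of the same form that express $\|t-t_0\|_\infty\le\varepsilon$. Let $\mu(t)$ be the maximum of all the left sides.

We have $\mu(t_0)=O(\varepsilon)$ and $\mu(t)\ge\|t-t_0\|_\infty-\varepsilon$. For small $\varepsilon$, the minimum of $\mu$ on a fixed cube about $t_0$ is therefore attained at an interior point $t$. It suffices to show that $\mu(t)\le0$.

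Suppose that $\mu(t)>0$. By minimality and Carathéodory's theorem, $\sum\lambda_i\epsilon_i\ell(t,u_i)=0$ with $\lambda_i>0$, for at most $s+1$ indices $i$ that attain the maximum. Some target $t'$ satisfies the corresponding inequalities, so $G(t,u_i)-G(t',u_i)$ has the sign $\epsilon_i$. In particular, equal $u_i$ have equal signs. Since $\ell(t,\cdot)$ takes independent values at any $s$ distinct points, there are $s+1$ distinct $u_i$, and by Cramer's rule their signs alternate. Thus $G(t,\cdot)-G(t',\cdot)$ has $s$ zeros, which is a contradiction. □

For a global result we need the following lemma. It is the linear algebra behind the uniqueness of the projective connection of a web (see Pirio, 2009).

**Lemma 3.** Let $\ell_1,\dots,\ell_{s+2}$ be linear forms on $\mathbf R^s$, $s\ge2$, of which any $s$ are independent. If a homogeneous quadratic map $F:\mathbf R^s\to\mathbf R^s$ maps each $\ker\ell_i$ into itself, then $F(v)=\alpha(v)v$ for a linear form $\alpha$.

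**Proof.** We may assume that the forms are $v_1,\dots,v_s$, $\sum v_i$, and $\sum c_iv_i$, with distinct nonzero $c_i$. After subtracting a suitable $\alpha(v)v$, we have $\sum F_i=0$. Since $v_i$ divides $F_i$, it follows that $F_i=v_i\sum_ja_{ij}v_j$ with $a_{ij}=-a_{ji}$. Now
$$\sum_i c_iF_i=\sum_{i<j}(c_i-c_j)a_{ij}v_iv_j$$
is a multiple of $\sum c_iv_i$ that has no square terms. Hence it vanishes, and all $a_{ij}=0$. □

We call a family *smooth* if $\Theta$ is connected, the boundary of $C$ in $\Theta\times\mathbf R^d$ consists of face points with nonzero conormal, and each $\partial C_\theta$ is connected and has conormals that span $q$ dimensions. Halfspaces, balls, balls of a fixed radius, and ellipsoids are examples.

**Theorem 4.** For a smooth family with a rich point, exactly one of the following holds.

a) All face points are linear, and $\mathrm{LC}_n(K)=O(\log n)$ for every compact $K\subseteq\Theta$.

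b) No face point is linear, and $\mathrm{LC}_n(K)=\Omega(\sqrt n)$ for every open $K\subseteq\Theta$ that contains some $\theta$ with $\partial C_\theta\cap Q\ne\emptyset$.

**Proof.** The face points over any connected open subset of $\Theta$ form a connected analytic manifold. Hence the rich points are dense. The planar points form an open set without rich points, so there are none. By analyticity, the conormals on every open piece of $\partial C_\theta$ span $q$ dimensions, and $q\ge3$ by richness. If there is no linear point, theorem 1 gives b).

Assume that there is a linear point. Call a torsion-free connection on an open set $N\subseteq\Theta$ *adapted* if, at every face point over $N$, the covariant Hessian of $f(\cdot,x)$ vanishes on $\ker d_\theta f$. This is condition (6), and it does not depend on the choice of $f$. If $N$ is connected and the connection is analytic, it suffices to verify the condition on a nonempty open set of face points.

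Call an analytic chart *straight* if its trivial connection is adapted. This means that the hypersurfaces $f(\cdot,x)=0$ are pieces of hyperplanes in the chart. Let $\Theta'$ be the union of the domains of straight charts. At a linear point we must have $s=q$, so the weights $w$ form a straight chart. Thus $\Theta'$ is open and nonempty.

Let $\theta_1$ be in the closure of $\Theta'$, and fix coordinates near it. Choose $q+2$ points of $\partial C_\theta$, depending analytically on $\theta$, such that any $q$ of their conormals are independent. A generic choice has this property. Consider the linear system for $\Gamma_\theta$ that consists of the adaptedness conditions at these points and the equations $\sum_i\Gamma^i_{ij}=0$. By lemma 3, its matrix is injective. Hence its least-squares solution is an analytic connection $\nabla$ on a connected neighborhood $N$ of $\theta_1$.

On $N\cap\Theta'$ the system has an exact solution: the trivial connection of a straight chart, made trace-free by adding a term $\alpha(v)v$. Such a term changes neither the unparametrized geodesics nor adaptedness. Thus on $N\cap\Theta'$ the connection $\nabla$ is adapted and has vanishing projective curvature. By analyticity, both statements hold on $N$. Weyl's theorem gives $\theta_1\in\Theta'$.

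Hence $\Theta'=\Theta$. As at the end of the proof of theorem 2, all face points are linear. By compactness of $[0,1]^d$, every parameter has a neighborhood, convex in a straight chart, that each $x\in[0,1]^d$ divides into two convex parts according to whether $x\in C_\theta$. Helly's theorem and lemma 2 give a learner with $O(\log n)$ counterexamples for this neighborhood. Cover $K$ by finitely many such neighborhoods, and run their learners in turn, each until it has no consistent target left. □

## 5. Polynomial inequalities, balls, and ellipsoids

Let $\mathcal G$ be a connected Lie group of affine maps that contains all translations and positive dilations. We call a family *$\mathcal G$-invariant* if $\mathcal G$ acts analytically on $\Theta$ and $C_{A\theta}=A(C_\theta)$ for $A\in\mathcal G$.

Rich points are easy to find in such a family. Let $\nu(x)$ be the unit normal of $\partial C_\theta$. On the direction induced by a vector field $X$ of the Lie algebra of $\mathcal G$, the conormal takes the value $\nu(x)\cdot X(x)$, up to a common factor. Using translations, one sees that a face point with two nonzero principal curvatures is rich. If $d\ge3$ and $\mathcal G$ contains the rotations, then *every* face point is rich, since $x\mapsto[\nu,\ x\wedge\nu]$ is an immersion.

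The next theorem shows that polynomials, which Maass and Turán used as features, are the only possible features for such families.

**Theorem 5.** Consider a $\mathcal G$-invariant family for which $\mathrm{LC}(\mathcal C_n)$ is not $\Omega(\sqrt n)$. Then the following holds at a dense set of the rich points $(\theta_0,x_0)\in Z^*$. There is a $\mathcal G$-invariant vector space $E$ of polynomials, with $\dim E\le q+1$, such that near $x_0$ the objects $C_\theta$ with $\theta$ near $\theta_0$ are precisely the sets $\{e\ge0\}$ for $e$ in an open cone of $E$. These $e$ have nonzero gradients near $x_0$.

**Proof.** By theorem 1, linear points are dense among the rich points of $Z^*$. Fix a point that is both linear and rich, so that $s\ge3$. Write $\varphi=(\varphi_0,\bar\varphi)$ for its features, and let $E$ be their span. We are free to multiply $E$ by a positive analytic function.

**Claim.** For each $X$ in the Lie algebra of $\mathcal G$, there is an analytic function $\mu_X$ near $x_0$ with $(X+\mu_X)E\subseteq E$.

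**Proof of the claim.** Choose an analytic section $\theta(w)$ of $w$. Let $Y(w)$ be the velocity of the weights when the flow of $X$ is applied to $\theta(w)$. The flow carries boundary points to boundary points, so
$$X\varphi(x)\cdot(1,w)+\bar\varphi(x)\cdot Y(w)=0\qquad\text{whenever }\varphi(x)\cdot(1,w)=0.\tag{7}$$
Differentiating twice along this hyperplane, we get $\bar\varphi(x)\cdot D^2Y(w)(v,v)=0$ for all $v\perp\bar\varphi(x)$. Since no weight is superfluous, $s+2$ generic boundary points give forms $\bar\varphi(x)$ as in lemma 3. Hence $D^2Y(w)(v,v)$ is parallel to $v$.

By lemma 1, $Y(w)=Y_0(w)+c(w)w$ with $Y_0$ affine and $c$ linear. Thus $(0,Y(w))=L(1,w)+c(w)(1,w)$ for a constant matrix $L$. Now (7) says that the affine function $w\mapsto(X\varphi+L^T\varphi)(x)\cdot(1,w)$ vanishes on an open piece of the hyperplane $\varphi(x)\cdot(1,w)=0$. Therefore $X\varphi+L^T\varphi=-\mu_X\varphi$ for an analytic function $\mu_X$. □

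If multiplication by an analytic function maps $E$ into itself, then this function satisfies a polynomial equation with constant coefficients, and so it is constant.

For the translations, write the operators of the claim as $\partial_i+\mu_i$. The commutator of two of them is multiplication by $\partial_i\mu_j-\partial_j\mu_i$. This function is constant, and it is zero because a commutator has trace zero on $E$. Hence $\mu_i=\partial_i\kappa$ for some function $\kappa$. After multiplying $E$ by $\exp\kappa$, we have $\partial_iE\subseteq E$ for all $i$.

For any $X$, the field $[\partial_i,X]$ is constant. By considering $[\partial_i,X+\mu_X]$, we see that multiplication by $\partial_i\mu_X$ preserves $E$. So $\mu_X$ is affine. For the dilation field $X_0=\sum x_i\partial_i$, write $\mu_{X_0}=c\cdot x+c_0$ and multiply $E$ by $\exp(c\cdot x)$. The new space is preserved by $X_0$ and by all $\partial_i$.

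Since $\partial_i=[\partial_i,X_0]$, every positive power of $\partial_i$ has trace zero on $E$. Hence $\partial_i$ is nilpotent on $E$, and $E$ consists of polynomials. Finally, no $X$ raises the degree of a polynomial, so every affine function $\mu_X$ must now be constant. Thus $E$ is $\mathcal G$-invariant. □

**Corollary.** Let $d\ge3$, and let $F\subseteq\mathbf R^d$ be a compact solid whose boundary is a connected analytic hypersurface.

a) For the digitized similar copies of $F$, $\mathrm{LC}=O(\log n)$ if $F$ is a ball, and $\mathrm{LC}=\Omega(\sqrt n)$ otherwise.

b) For the digitized positive homothets of $F$, and likewise for its digitized nonsingular affine images, $\mathrm{LC}=O(\log n)$ if $F$ is an ellipsoid, and $\mathrm{LC}=\Omega(\sqrt n)$ otherwise.

**Proof.** In the positive cases, the objects are given by inequalities $c+w\cdot x-x^TAx\ge0$, where $A$ ranges over a convex cone of positive definite matrices. Such an inequality may also define a point or the empty set, but these have the same digitizations as small members of the class. Helly's theorem and lemma 2 give the upper bounds.

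Conversely, assume that the complexity is not $\Omega(\sqrt n)$. Take as $\Theta$ the relevant group. The resulting family is tame, and every copy of $F$ inside $Q$ has $r(\theta)=p$. Its boundary has a nonempty open set of points with nonzero Gaussian curvature. Apply theorem 5 at such a point.

The space $E$ is closed under derivatives, and by dilation invariance it is closed under taking homogeneous parts. If some derivative $\partial_\xi$, $\xi\ne0$, annihilated all linear forms in $E$, then by induction on the degree it would annihilate $E$. The curvature excludes this. Hence $E$ contains the $(d+1)$-dimensional space of affine functions.

- For homothets, $\dim E\le d+2$. An element of degree at least 3, together with a derivative of it, would exceed this bound.
- For affine images, an element of degree at least 3 would generate all polynomials of degree at most 3. This is impossible, since $\binom{d+3}3>d^2+d+1$.
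- For similar copies, $\dim E\le\binom{d+1}2+2$. A quadratic form that is not a multiple of $|x|^2$ would generate all harmonic quadratic forms, giving $\dim E\ge d+\binom{d+1}2$. This is too large for $d\ge3$. No nonzero cubic form has all its derivatives proportional to $|x|^2$. Hence $E\subseteq\mathrm{span}(1,x_1,\dots,x_d,|x|^2)$.

In each case, a nonzero polynomial $e$ of degree at most 2 vanishes on an open piece of $\partial F$, and hence on all of $\partial F$. It has a nonzero extremum inside $F$, so its zero set is an ellipsoid or a cylinder over one. The compact hypersurface $\partial F$ is a component of this set. Thus it is an ellipsoid, and in the case of similar copies it is a sphere. □

## 6. The complexity of learning sigmoidal networks

Consider a fixed layered network with $d$ inputs, any number of hidden layers, and a threshold gate as its output. Consecutive layers are fully connected, and all weights and biases are arbitrary real numbers. The hidden units apply $\sigma(z)=1/(1+e^{-z})$; the function $\tanh$ gives the same concepts. Let $\mathrm{NET}_n$ be the class of subsets of $X_n$ that the network can accept.

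**Theorem 6.** If $d\ge3$ and the first hidden layer has at least two units, then $\mathrm{LC}(\mathrm{NET}_n)=\Omega(\sqrt n)$.

**Proof.** The objects are the sets $\{x\mid\Phi(\omega,x)\ge b\}$, where $b$ is the output threshold, $\omega$ lists the other parameters, and $\Phi$ is analytic and tame. By Sard's theorem, for each $\omega$ almost every $b$ gives a regular parameter. Lowering $b$ slightly does not change the digitized concept. Thus we have a family with $\mathcal C_n=\mathrm{NET}_n$. It is invariant under the affine group, which acts on the parameters of the first layer.

Suppose that the lower bound fails. By theorem 5, there is a number $k$ such that, for an open set of pairs $(\omega,x)$, the level set of $\Phi(\omega,\cdot)$ through $x$ is locally the zero set of a polynomial of degree at most $k$ with nonzero gradient. We may assume that $\partial_2\Phi\ne0$ on this open set. The polynomial then remains nonzero when $x_3,\dots,x_d$ are fixed.

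Let $m_1,\dots,m_r$ be the monomials of degree at most $k$ in $x_1,x_2$, and set $L:=(\partial_2\Phi)\partial_1-(\partial_1\Phi)\partial_2$. The monomials are linearly dependent along the integral curve of $L$ through $x$. Hence the Wronskian $\det(L^{j-1}m_i)_{i,j\le r}$ vanishes for an open set of pairs $(\omega,x)$. By analyticity, it vanishes for all pairs.

Choose $\omega$ so that $\Phi(\omega,x)=\chi(\sigma(x_1)+\sigma(x_2))$ with $\chi'>0$. Analytic functions with vanishing Wronskian are linearly dependent. So some nonzero polynomial $P(x_1,x_2)$ vanishes on the curve $\sigma(x_1)+\sigma(x_2)=\frac12$. On this curve $x_2\ne0$, and $x_2\sim-4e^{x_1}$ as $x_1\to-\infty$. After dividing $P$ by a power of $x_2$, we find that $P(x_1,0)$ is a nonzero polynomial that tends to 0 as $x_1\to-\infty$. This is impossible. □

**Remark.** Unlike NP-hardness results for training networks (Blum & Rivest, 1988), this bound needs no complexity assumption, and it applies to learners with unlimited computation time. Enlarging the network does not remove the obstacle if the class of targets is enlarged with it.

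## 7. Open problems

We close with some questions that the preceding results leave unanswered.

1. Can $\Omega(\sqrt n)$ be replaced by $\Omega(n)$ in theorem 4?
   (Our adversary only uses grid points at distance about $1/n$ from an envelope. Closer points would give a better bound.)
2. Is there a complete criterion for families with edges and corners?
   (Theorem 1 gives a necessary condition for each face. Rectangles in general position show that it is not sufficient.)
3. Which smooth families in the plane can be learned from $O(\log n)$ counterexamples?
   (By theorem 3, the answer must depend on global properties of the curves.)
4. For which arbitrary convex bodies in dimension $d\ge3$ can the positive homothets be learned from $O(\log n)$ counterexamples?
   (The corollary in section 5 settles the case of an analytic boundary.)
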